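\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ML}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\title{Sharp Limits of Metaconsistency for the Hierarchical\\ Bayesian Inference of Metastable Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The metaconsistency bounds of Adams and Mukherjee control a posterior distribution until the time $\tau$ at which the observed system leaves a metastable state.
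How much longer does the posterior remain correct about that state?
We answer this question for the nonparametric inference of a small noise diffusion on the $d$-dimensional torus, under a Gaussian prior of Sobolev order $m>d/2$ with a hyperprior on its precision.
Let $q=1+2m/d$.
For every analytic double well whose depths have ratio greater than $q$, and for the usual hyperpriors, the posterior learns the shallow well, forgets it at time $\tau^{q+o(1)}$, and relearns it on an explicit later time scale.
In between, it concentrates on a wrong drift, which we identify.
If the ratio is less than $q$, or if the precision is fixed, the well is never forgotten.
Over all hyperpriors supported away from zero, the sharp exponent is $2m/d$, which can be arbitrarily close to one.
The model is well specified, the diffusion is uniformly ergodic, and neither the prior nor the true drift depends on the noise level or the observation time.
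\end{abstract}

\section{Introduction}
A basic expectation of statistical inference is that more data should not destroy what has already been learned.
Metastable systems put this expectation under strain, because their time series sample the dynamics very unevenly.
A trajectory records one state for a long time, and may then record another for far longer.

Adams \& Mukherjee \cite{AM} call a Bayesian procedure \emph{metaconsistent} if its posterior concentrates at the truth over a long but finite range of observation times.
They conjecture that, for metastable systems, this convergence is transient.
Their main estimate \cite[Theorem 3.1]{AM} bounds the probability of failure at time $t$ by a bound for a stabilized system plus $\pr[\tau<t]$, where $\tau$ is the exit time from the initial state.
It therefore gives no information after $\tau$.
They treat finitely many parameters, and expect much of the theory to extend to nonparametric models \cite[Remark 1.1]{AM}.

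In this paper we determine how far past $\tau$ such an extension can reach.
We use Gaussian priors on the drift with precision operator $\lambda(1+(-\Delta)^m)$, and a hyperprior on $\lambda$.
With $q=1+2m/d$, our contributions are the following.
\begin{itemize}
\item A description of the limiting posterior in any dimension. Under a standard hyperprior, such as a Gamma distribution, it agrees with the truth where the path has spent more time than $t^{1/q}$, and is a spline extension elsewhere (Theorem \ref{thm:general}).
\item A sharp threshold for transient convergence in an analytic double well with depths $D_1<D_2$. If $D_2>qD_1$, the shallow well is forgotten at time $\tau^{q+o(1)}$ and relearned later. If $D_2<qD_1$, it is never forgotten (Theorem \ref{thm:well}(a)).
\item The sharp exponent $q-1$ for arbitrary hyperpriors on $[1,\infty)$. Consequently, there is no $\epsilon>0$ for which metaconsistency extends to time $\tau^{1+\epsilon}$ for all of these priors (Theorem \ref{thm:well}(b) and Corollary \ref{cor:optimal}).
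\item A proof that the hierarchy is responsible, since with $\lambda$ fixed the well is never forgotten (Theorem \ref{thm:well}(c)).
\end{itemize}

Sections \ref{sec:setup} \& \ref{sec:lit} contain the setup and related work.
Section \ref{sec:general} derives the behaviour of the posterior from the occupation times of the path.
Section \ref{sec:well} applies this to double wells, and gives an example in which the posterior turns the initial well into a barrier.
Appendix \ref{sec:app} collects the estimates on diffusions that we need.

\subsection{Setup and notation}
\label{sec:setup}
Let $\T^d=\R^d/\mathbb{Z}^d$ and $\Theta=C(\T^d;\R^d)$.
For $V\in\Theta$, let $\pr_V$ be the law of the weak solution of
\[
dX_r=V(X_r)\,dr+\sigma\,dW_r
\]
from a fixed initial point, where $\sigma\in(0,1/2)$ is known.
The ground truth is $V_0=-\nabla U$ for a smooth Morse function $U$, and $\pr=\pr_{V_0}$.
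We observe $X_{[0,t]}$ for a deterministic time $t$.
All limits are taken as $\sigma\to0$, with
\[
N\coloneqq e^{2/\sigma^2},\qquad t=N^{s+o(1)}.
\]
We call $s>0$ the \emph{scale}.
An event holds \emph{with high probability} (whp) if its $\pr$-probability tends to one.
Constants $C,c>0$ may change from line to line, and do not depend on $\sigma$ or $\lambda$.

Fix an integer $m>d/2$, and set
\[
\beta\coloneqq\frac{d}{2m}\in(0,1),\qquad q\coloneqq1+\frac1\beta .
\]
Let $H=H^m(\T^d;\R^d)$, with norm $\|f\|^2=\int(|f|^2+|\nabla^mf|^2)\,dx$ and inner product $\langle\cdot,\cdot\rangle$.
We use the same norm for scalar functions.
Let $(e_k)_{k\in\mathbb{Z}^d}$ be the real trigonometric basis of $L^2(\T^d)$, and define
\[
F\coloneqq\sum_k\omega_k^{-1/2}Z_ke_k,\qquad\omega_k\coloneqq1+|2\pi k|^{2m},
\]
where the $Z_k$ are independent standard Gaussian vectors in $\R^d$.
This is a continuous Gaussian field with Cameron--Martin space $H$.
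Let $\Pi_\lambda$ be the law of $\lambda^{-1/2}F$.
Our prior draws $\lambda$ from a fixed \emph{hyperprior} $\nu$ on $(0,\infty)$, and then draws $V$ from $\Pi_\lambda$.

\begin{Def}
The hyperprior $\nu$ is \emph{standard} if, for some $C$, we have $\nu([\lambda,2\lambda])\ge e^{-C\lambda}$ for all large $\lambda$.
\end{Def}

Examples are Gamma and log-normal distributions for $\lambda$, and half-Cauchy and exponential distributions for $\lambda^{-1/2}$.

Define the occupation measure, the information form, and the score by
\[
T(A)\coloneqq\int_0^t1_A(X_r)\,dr,\qquad
G(f,g)\coloneqq\frac1{\sigma^2}\int f\cdot g\,dT,\qquad
M(f)\coloneqq\frac1{\sigma^2}\int_0^tf(X_r)\cdot\big(dX_r-V_0(X_r)\,dr\big).
\]
Put $E_\lambda(f,g)\coloneqq\lambda\langle f,g\rangle+G(f,g)$, and write $G[f]=G(f,f)$ and $E_\lambda[f]=E_\lambda(f,f)$.
By Girsanov's theorem, the likelihood with respect to $\pr$ and the marginal likelihood of $\lambda$ are
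\[
L_t(V)=\exp\big(M(V-V_0)-\tfrac12G[V-V_0]\big),\qquad\ML_t(\lambda)=\int L_t(V)\,\Pi_\lambda(dV).
\]
The posterior is $\pi_t(d\lambda,dV)\propto L_t(V)\,\Pi_\lambda(dV)\,\nu(d\lambda)$.

A nonparametric drift cannot be learned in regions that have not been visited, so we use a local form of consistency.

\begin{Def}
The posterior is \emph{consistent near $x$} (at scale $s$) if there is a neighbourhood $S$ of $x$ such that, for every $\epsilon>0$,
\[
\pi_t\big(\|V-V_0\|_{L^2(S)}>\epsilon\big)\to0\quad\text{in probability}.
\]
It \emph{converges to} $V_*\in\Theta$ if $\pi_t(\|V-V_*\|_\infty>\epsilon)\to0$ in probability for every $\epsilon>0$.
\end{Def}

Consistency near $x$ means that the inequality in \cite[Definition 1.2]{AM} holds for $L^2(S)$-balls, with contraction and certainty rates that both tend to zero.

Finally, for an open set $K\subset\T^d$, let $V_K$ be the element of $H$ of least norm that equals $V_0$ on $K$.
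It is orthogonal to every element of $H$ vanishing on $K$, so that
\begin{equation}
\label{eq:spline}
\big(1+(-\Delta)^m\big)V_K=0\quad\text{on }\T^d\setminus\overline K .
\end{equation}

\subsection{Literature and context}
\label{sec:lit}
Priors of the form $\Pi_\lambda$ were developed for periodic drifts by Papaspiliopoulos, Pokern, Roberts, \& Stuart \cite{PPRS}, and were shown to be consistent by Pokern, Stuart, \& van Zanten \cite{PSZ}.
A conjugate hyperprior on the scale of a Gaussian drift prior is used in \cite{MSZ}.
Van Waaij \& van Zanten \cite{WZ} proved that a suitable time dependent hyperprior yields adaptive contraction rates.
For multidimensional diffusions, see \cite{GR,NR}.
In these works the noise is fixed and $t\to\infty$, so that all regions of the torus eventually receive comparable amounts of data.

For evenly spread data, the precision selected by the marginal likelihood is well understood.
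The order $t^{1/q}$ for a smooth truth goes back, in one dimensional spline smoothing, to Wahba \cite{W}.
Empirical and hierarchical Bayes scalings are analysed in \cite{RS,SV,SVZ}.
The closest negative result that we know is due to Ro\v{c}kov\'a \& Rousseau \cite{RR}, who show that hierarchical Gaussian priors contract at suboptimal rates when the smoothness of the truth varies in space.
In our setting the truth is smooth everywhere, and it is the amount of data that varies.
The resulting error does not tend to zero, even though the information in the affected region tends to infinity.
To our knowledge, this effect, its time scales, and the limiting drift have not been described before.

Several of our tools are borrowed.
Lemma \ref{lem:score} is the method of mixtures for self-normalized martingales \cite{APS,PKL}.
Lemma \ref{lem:sampling} is a simple sampling inequality of the kind studied in \cite{NWW}.
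Bounding a marginal likelihood by a test and a small ball probability follows \cite{C,RS}, and our localization argument is a Caccioppoli inequality.
The occupation times in Proposition \ref{prop:profile} are those suggested by Freidlin--Wentzell theory \cite{FW}.

\section{Posterior limits from occupation profiles}
\label{sec:general}
\subsection{Statement of main result}
In this section $U$ may have any number of wells.
We describe the time spent in each region by an exponent.

\begin{ass}
\label{ass:lower}
There is a continuous function $\ell:\T^d\to[0,s]$ with maximum $s$, called the \emph{profile}, such that $T(A)\ge N^a$ whp whenever $A$ is open and $0<a<\sup_A\ell$.
\end{ass}

\begin{ass}
\label{ass:upper}
For the same profile, $T(A)\le N^a$ whp whenever $A$ is closed and $a>\max_A\ell$.
\end{ass}

Write $K(\alpha)\coloneqq\{\ell>\alpha\}$.
We call $\alpha\in(0,s)$ a \emph{regular level} if $\ell$ is smooth with nonvanishing gradient near $\{\ell=\alpha\}$.
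We also fix the hyperprior
\[
\nu_*\coloneqq\sum_{j\ge1}2^{-j}\delta_{\lambda_j},\qquad\lambda_j\coloneqq e^{j!}.
\]

\begin{thm}
\label{thm:general}
Let Assumption \ref{ass:lower} hold.
\begin{enumerate}[(a)]
\item Let $\nu$ be standard.
Then $\pi_t(t^{1/q-\delta}\le\lambda\le t^{1/q+\delta})\to1$ in probability for every $\delta>0$, and the posterior is consistent near each point of $K(s/q)$.
If Assumption \ref{ass:upper} holds and $s/q$ is a regular level, the posterior converges to $V_{K(s/q)}$.
\item For any $\nu$ on $[1,\infty)$, the posterior is consistent near each point of $K(\beta s)$.
If $\nu=\nu_*$, Assumption \ref{ass:upper} holds, and $\alpha\in(s/q,\beta s)$ is a regular level, the posterior converges to $V_{K(\alpha)}$ along a sequence $\sigma_j\to0$.
\item If $\nu$ is a point mass in $[1,\infty)$ and Assumption \ref{ass:upper} holds, the posterior is consistent near each point of $K(0)$.
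\end{enumerate}
\end{thm}

\begin{rmk}
The mechanism behind (a) is as follows.
In $-\log\ML_t(\lambda)$, the flexibility of the prior in the most visited region costs about $(t/\lambda)^\beta$, and fitting a nonzero smooth drift there costs about $\lambda$.
These costs balance at $\lambda=t^{1/q}$.
The same precision then applies everywhere, and overrides the data in any region visited for less time than this.
\end{rmk}

\subsection{Proof of Theorem \ref{thm:general}}
Since $\sum_k\omega_k^{-1}<\infty$, the form $G$ defines a trace class operator on $H$, and $M$ is almost surely a bounded functional on $H$.
The usual Gaussian conjugacy formulas therefore apply.
They follow by completing the square for truncations of $F$ and passing to the limit.
We have
\begin{equation}
\label{eq:marginal}
\ML_t(\lambda)=\det(I+G/\lambda)^{-1/2}\max_{V\in H}L_t(V)e^{-\lambda\|V\|^2/2}.
\end{equation}
Given $\lambda$, the posterior is Gaussian with Cameron--Martin inner product $E_\lambda$ and mean $V_0+u_\lambda$, where
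\begin{equation}
\label{eq:mean}
E_\lambda(u_\lambda,\phi)=M(\phi)-\lambda\langle V_0,\phi\rangle\qquad\text{for all }\phi\in H.
\end{equation}
Its covariance is dominated by that of $\Pi_\lambda$.
Anderson's inequality \cite{B} then gives
\begin{equation}
\label{eq:spread}
\int\|V-V_0-u_\lambda\|_\infty\,\pi_t(dV\mid\lambda)\le C\lambda^{-1/2}.
\end{equation}
We first control the score and the determinant.

\begin{lemma}
\label{lem:score}
Almost surely, for all $\lambda>0$,
\begin{equation}
\label{eq:denominator}
\log\ML_t(\lambda)\ge-C\big(t/(\sigma^2\lambda)\big)^\beta-C\lambda .
\end{equation}
Let $0\le b<a$, and let $A$ be a Borel set with $T(A)\le N^{a+o(1)}$ whp.
Then whp, for all $\lambda\ge N^b$ and all $\phi\in H$ vanishing outside $A$,
\begin{equation}
\label{eq:score}
M(\phi)^2\le N^{\beta(a-b)+o(1)}E_\lambda[\phi].
\end{equation}
In particular, for $0\le b<s$, whp
\begin{equation}
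\label{eq:energy}
E_\lambda[u_\lambda]\le N^{\beta(s-b)+o(1)}+C\lambda\qquad\text{for all }\lambda\ge N^b.
\end{equation}
\end{lemma}

\begin{proof}
Let $G_A[f]=G[1_Af]$ and $M_A(f)=M(1_Af)$, and put $y=T(A)/(\sigma^2\lambda)$.
Hadamard's inequality in the trigonometric basis, the bound $e_k^2\le2$, and comparison with an integral give
\[
\log\det(I+G_A/\lambda)\le d\sum_k\log(1+2y/\omega_k)\le Cy^\beta .
\]
Taking $A=\T^d$ here and $V=V_0$ in \eqref{eq:marginal} proves \eqref{eq:denominator}.
For fixed $\lambda$, the random variable
\[
\int e^{M_A(f)-G_A[f]/2}\,\Pi_\lambda(df)
=\det(I+G_A/\lambda)^{-1/2}\exp\Big(\frac12\sup_{\phi\ne0}\frac{M_A(\phi)^2}{\lambda\|\phi\|^2+G_A[\phi]}\Big)
\]
has mean one, so it is at most $N$ whp.
This proves \eqref{eq:score} at $\lambda=N^b$, and hence for all larger $\lambda$.
For \eqref{eq:energy}, take $A=\T^d$ and put $\phi=u_\lambda$ in \eqref{eq:mean}.
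\end{proof}

The measure $T$ is singular when $d\ge2$, so we bound $G$ from below using small cubes.
Partition a fixed cube $B$ into $n^d$ congruent subcubes $Q$, and set
\[
[g]_-^2\coloneqq n^{-d}\sum_Q\inf_Q|g|^2,\qquad[g]_+^2\coloneqq n^{-d}\sum_Q\sup_Q|g|^2 .
\]
Note that $[\,\cdot\,]_+$ is a seminorm and that $[f+g]_-\le[f]_-+[g]_+$.

\begin{lemma}
\label{lem:sampling}
There is an integer $n_0=n_0(d,m)$ such that, for all multiples $n$ of $n_0$ and all scalar or vector valued $g\in H^m$,
\[
\|g\|_{L^2(B)}\le C\big([g]_-+n^{-m}\|g\|\big),\qquad[g]_+\le C\big(\|g\|_{L^2(B)}+n^{-m}\|g\|\big),
\]
where $C$ depends only on $B,d,m$.
\end{lemma}

\begin{proof}
Since $m-d/2\ge1/2$, on the unit cube we have $\|g\|_{C^{1/4}}\le C(\|g\|_{L^2}+\|\nabla^mg\|_{L^2})$.
Rescaling to each $Q$, squaring, and summing gives the second inequality.
For the unit cube divided into $n_0^d$ parts, the same embedding gives
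\[
\|g\|_{L^2}\le[g]_-+Cn_0^{-1/4}\big(\|g\|_{L^2}+\|\nabla^mg\|_{L^2}\big).
\]
Choose $n_0$ with $Cn_0^{-1/4}\le1/2$, and absorb $\|g\|_{L^2}$ on the left.
Rescaling to each block of $n_0^d$ subcubes of $B$, squaring, and summing gives the first inequality.
\end{proof}

From now on, $n$ is always a multiple of $n_0$.

\begin{lemma}
\label{lem:cubes}
Let $0<b<a<\ell(x)$.
There is a cube $B$ centered at $x$ such that, if $n^d=N^{b+o(1)}$, then whp $T(Q)\ge N^an^{-d}$ for every subcube $Q$.
\end{lemma}

\begin{proof}
Fix $a'\in(a,\ell(x))$, and let $B$ have side $r$.
By Assumption \ref{ass:lower}, $T(B)\ge N^{a'}$ whp.
By Lemma \ref{lem:kernel}(i), a path started in $B$ spends an expected time of at least $r^{d+1}n^{-d}N^{-Cr}$ in each $Q$ before time $2r$.
Choose $r$ with $Cr<a'-a$, and apply Lemma \ref{lem:trials}.
\end{proof}

A \emph{cutoff} is a smooth function $\T^d\to[0,1]$ which does not depend on $\sigma$.
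Every cutoff $\chi$ satisfies $E_\lambda[\chi g]\le C_\chi E_\lambda[g]$.
Let $\rho\coloneqq1/(4m)$.

\begin{lemma}
\label{lem:local}
Let $S$ be compact and $0<a<\min_S\ell$.
Let $\chi,\psi$ be cutoffs with $\supp\psi\subset S$ and $\psi=1$ near $\supp\nabla\chi$.
Then whp, for all $g\in H$ and $\lambda\ge1$,
\begin{align}
\|g\|_{L^2(S)}^2&\le N^{-a}E_\lambda[g],\label{eq:L2}\\
\|\psi g\|_\infty^2+\|\psi g\|_{H^{m-1}}^2&\le C(\lambda N^{-a})^\rho\lambda^{-1}E_\lambda[\psi g],\label{eq:interp}\\
E_\lambda[\chi g]&\le E_\lambda(g,\chi^2g)+C(\lambda N^{-a})^{\rho/2}E_\lambda[\psi g].\label{eq:cacc}
\end{align}
Moreover,
\begin{equation}
\label{eq:L2spread}
\sup_{\lambda\ge1}\int\|V-V_0-u_\lambda\|_{L^2(S)}^2\,\pi_t(dV\mid\lambda)\to0\quad\text{in probability}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $a'\in(a,\min_S\ell)$ and choose $n$ of order $N^{a'/2m}$, so that $n^d$ is of order $N^{\beta a'}$.
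By Lemma \ref{lem:cubes}, we can cover $S$ by finitely many cubes, for each of which whp $G[g]\ge N^{a'}[g]_-^2$ for all $g$.
Lemma \ref{lem:sampling} then gives $\|g\|^2_{L^2(S)}\le CN^{-a'}E_1[g]$, which implies \eqref{eq:L2}.

As $m-1/4>d/2$, the left side of \eqref{eq:interp} is at most
\[
C\|\psi g\|^2_{H^{m-1/4}}\le C\|\psi g\|_{L^2}^{2\rho}\|\psi g\|^{2(1-\rho)} .
\]
Now apply \eqref{eq:L2} to $\psi g$, and use $\|\psi g\|^2\le\lambda^{-1}E_\lambda[\psi g]$.

For \eqref{eq:cacc}, note that $G[\chi g]=G(g,\chi^2g)$.
By the Leibniz rule, $\|\chi g\|^2-\langle g,\chi^2g\rangle$ is a sum of integrals of products of two derivatives of $g$, of orders at most $m$ and $m-1$ respectively, with bounded coefficients supported in $\supp\nabla\chi$.
It is thus at most $C\|\psi g\|\,\|\psi g\|_{H^{m-1}}$, and \eqref{eq:interp} applies.

Finally, let $R$ be the trace class operator on $H$ with $\langle Rg,g\rangle=\|g\|^2_{L^2(S)}$, and let $r_i$ be its eigenvalues.
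By \eqref{eq:L2}, $2E_\lambda\ge I+N^aR$ as operators.
The integral in \eqref{eq:L2spread} equals $\tr(RE_\lambda^{-1})$, which is at most $2\sum_ir_i/(1+N^ar_i)$.
This tends to zero by dominated convergence.
\end{proof}

To locate the posterior of $\lambda$, we need a small ball estimate for $[\,\cdot\,]_-$.

\begin{lemma}
\label{lem:smallball}
Let $f$ be a coordinate of $F$, let $\epsilon_n\coloneqq n^{d/2-m}$, and fix $C_0$.
Uniformly over deterministic $h$ with $\|h\|\le C_0n^{d/2}$, the event $[f-h]_-\le\epsilon_n$ has probability at most $\exp(-n^{d-o(1)})$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Write $f=f_1+f_2$, where $f_1$ contains the frequencies $|k|\le n$.
The variable $\|f_1\|^2$ is chi-squared with $O(n^d)$ degrees of freedom.
Hence $\|f_1\|\le Cn^{d/2}$ outside an event of probability $e^{-n^d}$.

The part of $f_2$ with $R<|k|\le2R$ has pointwise variance $O(R^{d-2m})$.
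By Bernstein's inequality for trigonometric polynomials, its supremum is at most twice its maximum over a grid of $O(R^d)$ points.
Summing over $R=2^in$ gives $\Ex[f_2]_+\le\Ex\|f_2\|_\infty\le C\epsilon_n\sqrt{\log n}$.
On the Cameron--Martin space of $f_2$ we have $\|g\|_{L^2}\le n^{-m}\|g\|$, and so $[g]_+\le Cn^{-m}\|g\|$ by Lemma \ref{lem:sampling}.
By Gaussian concentration \cite{B}, $[f_2]_+$ exceeds its mean by $Cn^{-m}z$ with probability at most $e^{-z^2/2}$.
Thus $[f_2]_+\le C\epsilon_n\sqrt{\log n}$ outside an event of probability $e^{-n^d}$.

Outside these two events, $[f-h]_-\le\epsilon_n$ and Lemma \ref{lem:sampling} imply
\begin{equation}
\label{eq:ball}
\|f-h\|_{L^2(B)}\le[f_2]_++C\big([f_1-h]_-+n^{-m}\|f_1-h\|\big)\le C\epsilon_n\sqrt{\log n}.
\end{equation}
Let $J=\lfloor n/\log^2n\rfloor$.
By rescaling and translating a bump function, we find $J^d$ functions $\varphi_i$ with disjoint supports in $B$, such that $\|\varphi_i\|=1$ and $\|\varphi_i\|_{L^2}\ge cJ^{-m}$.
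They are orthogonal in both $H^m$ and $L^2$.
Hence $f=\sum_i\xi_i\varphi_i+f_3$, where $\xi$ is a standard Gaussian vector independent of $f_3$.
Given $f_3$, the bound \eqref{eq:ball} confines $\xi$ to a ball of radius $CJ^m\epsilon_n\sqrt{\log n}=o(J^{d/2})$.
A ball of radius $r$ in $\R^p$ has standard Gaussian measure at most $(er^2/p)^{p/2}$, by a volume bound.
So \eqref{eq:ball} has probability at most $e^{-J^d}$ for large $n$.
\end{proof}

\begin{prop}
\label{prop:precision}
Let $\alpha\in[s/q,s)$, and suppose that $\int\ML_t\,d\nu\ge\exp(-N^{\alpha+o(1)})$ almost surely.
Then for every $\delta>0$,
\[
\pi_t\big(N^{s-\alpha/\beta-\delta}\le\lambda\le N^{\alpha+\delta}\big)\to1\quad\text{in probability}.
\]
\end{prop}

\begin{proof}
Choose $\eta>0$ with $\alpha+3\eta<s$ and $\eta(1+2/\beta)<\delta$.
Apply Lemma \ref{lem:cubes} at a maximum of $\ell$, with $a=s-\eta$ and $b=\alpha+2\eta$.
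Put $\vartheta\coloneqq N^an^{-d}$, which tends to infinity.
Since $U$ is Morse, some coordinate $V_0^j$ is not identically zero on $B$.

We construct a test using only the first $\vartheta$ units of time spent in each subcube.
Let $I_Q(r)$ be the indicator that $X_r\in Q$ and that the time spent in $Q$ before $r$ is less than $\vartheta$.
Define
\[
Y_Q\coloneqq\frac1{\sigma\sqrt\vartheta}\int_0^tI_Q(r)\big(dX_r^j-V_0^j(X_r)\,dr\big),\qquad
\Omega\coloneqq\Big\{\min_QT(Q)\ge\vartheta,\ \sum_QY_Q^2\le\frac{n^d}{\sigma^2}\Big\}.
\]
Since $\Ex Y_Q^2\le1$, the event $\Omega$ holds whp.

Let $V\in\Theta$ be such that $g=V^j-V_0^j$ satisfies $[g]_-\ge2\vartheta^{-1/2}$.
Let $z_Q=\pm\inf_Q|g|$, with the sign of $g$ on $Q$, so that $z_Q=0$ if $g$ changes sign there.
Then $z_Qg\ge z_Q^2$ on $Q$, and $\sqrt\vartheta\,|z|\ge2n^{d/2}$.
Under $\pr_V$, the sum $\sum_Qz_QY_Q$ is a drift term plus the terminal value $\Xi$ of a continuous martingale with quadratic variation at most $|z|^2$.
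On $\Omega$, the drift term is at least $\sqrt\vartheta\,|z|^2/\sigma$, while the sum is at most $|z|n^{d/2}/\sigma$.
Thus $\Xi\le-|z|n^{d/2}/\sigma$ on $\Omega$, and the exponential martingale inequality gives $\pr_V[\Omega]\le e^{-n^d}$.
By Fubini's theorem,
\begin{equation}
\label{eq:test}
\Ex\big[1_\Omega\ML_t(\lambda)\big]=\int\pr_V[\Omega]\,\Pi_\lambda(dV)\le e^{-n^d}+\Pi_\lambda\big([V^j-V_0^j]_-<2\vartheta^{-1/2}\big).
\end{equation}

Suppose that $\lambda>N^{\alpha+\delta}$.
Since $[V_0^j]_-$ has a positive limit, the last event in \eqref{eq:test} forces $\|V\|_\infty\ge c$.
By Gaussian concentration, its probability is at most $e^{-c\lambda}$.

Suppose instead that $\lambda<N^{s-\alpha/\beta-\delta}$.
Then $\lambda\le N^\alpha\le n^d$, because $\alpha\ge s/q$.
Also
\[
\frac{\lambda}{\vartheta\epsilon_n^2}=\lambda N^{-a}n^{2m}\le N^{\eta(1+2/\beta)-\delta+o(1)}\to0 .
\]
Lemma \ref{lem:smallball}, with $h=\sqrt\lambda\,V_0^j$, bounds the last term of \eqref{eq:test} by $\exp(-n^{d-o(1)})$.

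In both cases \eqref{eq:test} is at most $\exp(-N^{\alpha+\eta})$ for small $\sigma$, uniformly in $\lambda$.
Integrating against $\nu$ and dividing by the assumed lower bound completes the proof.
\end{proof}

It remains to identify the conditional mean.
The energy bound \eqref{eq:energy} does not make $u_\lambda$ small in $H$, because of the noise in the most visited region.
We remove that region with a cutoff.

\begin{prop}
\label{prop:mean}
Let $\alpha\in[s/q,s)$, $K=K(\alpha)$, and $\Lambda_\delta=[N^{\alpha-\delta},N^{\alpha+\delta}]$.
\begin{enumerate}[(i)]
\item For compact $S\subset K$ and all sufficiently small $\delta>0$, we have $\sup_{\lambda\in\Lambda_\delta}\sup_S|u_\lambda|\to0$ in probability.
\item Let Assumption \ref{ass:upper} hold, and let $\alpha$ be a regular level.
For each $\epsilon>0$ there is $\delta>0$ such that whp $\sup_{\lambda\in\Lambda_\delta}\|V_0+u_\lambda-V_K\|_\infty\le\epsilon$.
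\end{enumerate}
\end{prop}

\begin{proof}
We take $\delta<\alpha$. All estimates below hold whp, uniformly in $\lambda\in\Lambda_\delta$.
Since $\beta(s-\alpha)\le\alpha$, the bound \eqref{eq:energy} with $b=\alpha-\delta$ gives
\begin{equation}
\label{eq:apriori}
E_\lambda[u_\lambda]\le CN^{\alpha+\delta}\le C\lambda N^{2\delta}.
\end{equation}

(i) Take a cutoff $\psi$ supported in $K$ and equal to one on $S$, and let $\alpha<a<\min_{\supp\psi}\ell$.
By \eqref{eq:interp} and \eqref{eq:apriori}, $\|\psi u_\lambda\|_\infty^2\le CN^{\rho(\alpha+\delta-a)+2\delta}$.
This tends to zero if $\delta$ is small.

(ii) Fix $\alpha<a_1<a_2<a_3<s$.
Take a cutoff $\chi$ equal to one on $\{\ell\le a_1\}$ and supported in $A\coloneqq\{\ell\le a_2\}$.
Take a cutoff $\psi$ supported in $K$ and equal to one near $\{\ell\ge a_1\}$.
These choices do not depend on $\epsilon$.

We approximate $V_K$ in two ways.
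First, $K$ has smooth boundary and $\overline K=\{\ell\ge\alpha\}$.
Every element of $H$ vanishing on $K$ is therefore a limit of smooth functions supported outside $\overline K$ \cite[Theorem 5.29]{AF}.
Choose such a function $v$ so that $\tilde V\coloneqq V_0-v$ satisfies $\|\tilde V-V_K\|\le\epsilon$.
Second, $V_K$ is orthogonal to all functions vanishing on $K$, so it lies in the closed span of the representers of coordinate evaluations at points of $K$.
Hence there is a finite set $S_\epsilon\subset K$ such that
\begin{equation}
\label{eq:points}
|\langle\tilde V,\phi\rangle|\le2\epsilon\|\phi\|+C_\epsilon\max_{S_\epsilon}|\phi|\qquad\text{for all }\phi\in H.
\end{equation}

Let $w\coloneqq u_\lambda+v$, so that $V_0+u_\lambda=\tilde V+w$ and $w=u_\lambda$ on $K$.
By \eqref{eq:mean},
\begin{equation}
\label{eq:w}
E_\lambda(w,\phi)=M(\phi)+G(v,\phi)-\lambda\langle\tilde V,\phi\rangle .
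\end{equation}
If $\delta$ is small enough, depending on $\epsilon$, the following four estimates hold.
\begin{itemize}
\item $G[v]=o(\lambda)$. This follows from Assumption \ref{ass:upper}, since $\ell<\alpha$ on $\supp v$.
\item $M(\phi)^2\le o(\lambda)E_\lambda[\phi]$ for $\phi$ supported in $A$. This follows from \eqref{eq:score}, since $T(A)\le N^{a_3}$ and $\beta(a_3-\alpha)<\alpha$.
\item $E_\lambda[\chi w]\le E_\lambda(w,\chi^2w)+o(\lambda)$. This follows from \eqref{eq:cacc}, since $\min_{\supp\psi}\ell>\alpha$, and $E_\lambda[\psi w]\le C\lambda N^{2\delta}$ by \eqref{eq:apriori} and the first estimate.
\item $w\to0$ uniformly on $S_\epsilon\cup\{\ell\ge a_1\}$, by (i).
\end{itemize}
Put $y^2\coloneqq E_\lambda[\chi w]/\lambda$, and take $\phi=\chi^2w$, so that $E_\lambda[\phi]\le C_\chi\lambda y^2$.
Combining \eqref{eq:points}, \eqref{eq:w}, and the four estimates gives
\[
y^2\le\big(C\epsilon+o(1)\big)y+o(1),
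\]
where $C$ does not depend on $\epsilon$.
Hence $\|\chi w\|_\infty\le Cy\le C\epsilon+o(1)$.
The fourth estimate also gives $\|(1-\chi)w\|_\infty\to0$.
Therefore $\|\tilde V+w-V_K\|_\infty\le C\epsilon+o(1)$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(a) Let $\alpha=s/q$, so that $\beta(s-\alpha)=\alpha=s-\alpha/\beta$.
Using \eqref{eq:denominator} on $[N^\alpha,2N^\alpha]$ and the fact that $\nu$ is standard, we get $\int\ML_t\,d\nu\ge\exp(-N^{\alpha+o(1)})$.
Proposition \ref{prop:precision} shows that $\pi_t(\lambda\in\Lambda_\delta)\to1$ for every $\delta>0$.
The remaining claims follow from Proposition \ref{prop:mean} and \eqref{eq:spread}.

(b) Using \eqref{eq:denominator} on a bounded interval of positive $\nu$-measure, we see that Proposition \ref{prop:precision} applies with $\alpha=\beta s$.
The posterior therefore concentrates on $1\le\lambda\le N^{\beta s+\delta}$.
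For these $\lambda$, \eqref{eq:energy} with $b=0$ gives $E_\lambda[u_\lambda]\le CN^{\beta s+\delta}$.
If $S\subset K(\beta s)$ is compact and $\delta$ is small, then $\|u_\lambda\|_{L^2(S)}\to0$ by \eqref{eq:L2}.
Together with \eqref{eq:L2spread}, this proves consistency.

Now let $\nu=\nu_*$ and $s/q<\alpha<\beta s$, and define $\sigma_j$ by $N^\alpha=\lambda_j$.
By \eqref{eq:denominator}, $2^{-j}\ML_t(\lambda_j)\ge\exp(-N^{\alpha+o(1)})$, so Proposition \ref{prop:precision} applies along this sequence.
Take $\delta<s-\alpha/\beta$.
Since $\lambda_{j-1}=N^{\alpha/j}$ and $\lambda_{j+1}=N^{\alpha(j+1)}$, the interval in that proposition eventually contains only the atom $\lambda_j$.
Proposition \ref{prop:mean}(ii) and \eqref{eq:spread} give the claim.

(c) Write $u=u_\lambda$ and $E=E_\lambda$, and let $\ell(x)>0$.
Choose $0<a<\ell(x)<a'$ with $\beta a'<a$, and a closed ball $A$ about $x$ on which $a<\ell<a'$.
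Fix an integer $J>2\beta s/(a\rho)$.
Take cutoffs $\chi_0,\dots,\chi_J$ supported in $A$, with $\chi_0=1$ near $x$ and $\chi_{i+1}=1$ near $\supp\chi_i$.
By \eqref{eq:mean}, Assumption \ref{ass:upper}, and \eqref{eq:score} with $b=0$, whp
\[
E(u,\chi_i^2u)\le N^{\beta a'/2+o(1)}E[\chi_iu]^{1/2}.
\]
It follows from \eqref{eq:cacc} that
\[
E[\chi_iu]\le N^{\beta a'+o(1)}+CN^{-a\rho/2}E[\chi_{i+1}u],\qquad0\le i<J,
\]
where constants may now depend on the fixed $\lambda$.
By \eqref{eq:energy}, $E[\chi_Ju]\le N^{\beta s+o(1)}$.
Iterating gives $E[\chi_0u]\le N^{\beta a'+o(1)}$.
Then \eqref{eq:L2} yields $\|\chi_0u\|^2_{L^2}\le N^{\beta a'-a+o(1)}\to0$, and \eqref{eq:L2spread} completes the proof.
\end{proof}

\section{Application to diffusions in a double well}
\label{sec:well}
\subsection{Statement of main results}

\begin{ass}
\label{ass:well}
The Morse function $U$ has exactly two local minima $x_1,x_2$, with $U(x_2)<U(x_1)$, and $X_0=x_1$.
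\end{ass}

We normalize $U$ so that the infimum, over paths from $x_1$ to $x_2$, of the maximum of $U$ along the path is zero.
Then $\{U<0\}$ has two components $O_1\ni x_1$ and $O_2\ni x_2$, with depths $D_i\coloneqq-U(x_i)$.
Let $\tau$ be the exit time from $O_1$.
Both $\tau$ and the inverse spectral gap are $N^{D_1+o(1)}$, the former in probability (Appendix \ref{sec:app}).
The scale $s$ thus corresponds to the time $\tau^{s/D_1+o(1)}$.
Define
\[
\underline s\coloneqq qD_1,\qquad\overline s\coloneqq\frac q{q-1}(D_2-D_1),
\]
and note that $\overline s-\underline s$ has the same sign as $D_2-qD_1$.

\begin{thm}
\label{thm:well}
Let Assumption \ref{ass:well} hold.
For the assertions of inconsistency, suppose also that $U$ is real analytic.
\begin{enumerate}[(a)]
\item Let $\nu$ be standard.
If $s<\underline s$ or $s>\overline s$, the posterior is consistent near $x_1$.
For all but finitely many $s\in(\underline s,\overline s)$, it converges to $V_K$, where
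\[
K=\{U<(1-1/q)s-D_2\}\subset O_2,
\]
and it is not consistent near any point of $O_1$.
\item For every $\nu$ on $[1,\infty)$, the posterior is consistent near $x_1$ if $s<(q-1)D_1$.
If $\nu=\nu_*$ and $(q-1)D_1<s\le D_2$, it is not consistent near any point of $O_1$.
\item If $\nu$ is a point mass in $[1,\infty)$, the posterior is consistent near $x_1$ at every scale $s>0$.
\end{enumerate}
\end{thm}

The coupling argument behind \cite[Theorem 3.1]{AM} does not use the form of the prior, and reaches times of order $\tau$.
The next result shows that, in that generality, the exponent of $\tau$ cannot be improved.

\begin{cor}
\label{cor:optimal}
For every $\epsilon>0$ there are a dimension $d$, an analytic double well on $\T^d$, and a fixed scale mixture of Gaussian priors with the following property.
The posterior is consistent near $x_1$ at every scale $s\le D_1$, but not at some scale $s<(1+\epsilon)D_1$.
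\end{cor}

\begin{rmk}
The ratio $\overline s/D_1$ is unbounded as $D_2/D_1$ grows.
So, under a Gamma hyperprior, observing the system for a fixed power of its relaxation time does not guarantee consistency, even near its starting point.
\end{rmk}

\subsection{Proofs of Theorem \ref{thm:well} \& Corollary \ref{cor:optimal}}
Define the continuous function
\[
\ell_s\coloneqq
\begin{cases}
(s-D_1-U)_+\,1_{O_1},&0<s\le D_1,\\
-U\,1_{O_1}+(s-D_2-U)_+\,1_{O_2},&D_1<s\le D_2,\\
(s-D_2-U)_+,&s>D_2 .
\end{cases}
\]
Its maximum is $s$, and
\begin{equation}
\label{eq:bottom}
\sup_{O_1}\ell_s=\ell_s(x_1)=\max\big\{\min\{s,D_1\},\ s-D_2+D_1\big\}.
\end{equation}

\begin{prop}
\label{prop:profile}
With $\ell=\ell_s$, Assumption \ref{ass:lower} holds for all $s>0$, and Assumption \ref{ass:upper} holds for all $s\ne D_1$.
\end{prop}

\begin{proof}
We use the notation $\mu$, $\gamma$, $p_u$ of Appendix \ref{sec:app}.

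\emph{Lower bound at the minima.}
Let $B$ be a small closed ball about $x_i$, and let $0<a<\ell_s(x_i)$.
We claim that $T(B)\ge N^a$ whp.

First let $i=1$ and $s\le D_2$, and fix $a<a'<\min\{s,D_1\}$.
By Lemma \ref{lem:climb}(i), whp the path stays in $O_1$ until time $N^{a'}$.
Since $\inf_{O_1\setminus B}U>U(x_1)$, the bound \eqref{eq:green} shows that its expected time in $O_1\setminus B$ during this period is $o(N^{a'})$.
This gives the claim.

In the remaining cases, either $i=2$ and $s>D_1$, or $i=1$ and $s>D_2$.
Here $\mu(B)=N^{D_i-D_2+o(1)}$, so $t\mu(B)=N^{\ell_s(x_i)+o(1)}$ and $\gamma t\mu(B)\to\infty$.
By \eqref{eq:mixing}, we may replace the path on $[t/2,t]$ by a stationary one.
Its time in $B$ has mean $t\mu(B)/2$ and variance at most $t\mu(B)/\gamma$.
Chebyshev's inequality gives the claim.

\emph{Lower bound elsewhere.}
Let $A$ be open and $0<a<\sup_A\ell_s$.
The basins of attraction of the minima are open and have dense union.
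Choose $z\in A$ in the basin of some $x_i$, with $\ell_s(z)>a$.
Since the gradient flow preserves $O_1$ and $O_2$, the definition of $\ell_s$ gives
\[
\ell_s(z)=\ell_s(x_i)+U(x_i)-U(z).
\]
For small $r$, let $A'$ and $B$ be the closed balls of radius $r$ about $z$ and $x_i$.
There is $R$ such that, for small $\sigma$, a path started in $A'$ lies in $B$ at any given time $u\in[R,R+1]$ with probability at least $1/2$.
By reversibility and Lemma \ref{lem:kernel}(i), for $y\in B$ and $z'\in A'$,
\[
p_{u+r}(y,z')=N^{U(y)-U(z')}p_{u+r}(z',y)\ge\tfrac12N^{U(x_i)-U(z)-Cr},
\]
with $C$ independent of $r$.
We have shown that $T(B)\ge N^{\ell_s(x_i)-r}$ whp.
For small $r$, Lemma \ref{lem:trials} now gives $T(A)\ge cN^{\ell_s(z)-(C+1)r}\ge N^a$ whp.

\emph{Upper bound.}
Let $A$ be closed and $b\coloneqq\max_A\ell_s\ge0$.
If $s<D_1$, whp the path stays in $O_1$ until time $t$.
By \eqref{eq:green}, $\Ex\,T(A\cap O_1)\le N^{b+o(1)}$, and Markov's inequality applies.

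Let $s>D_1$, take $\delta>0$ with $D_1+2\delta<s$, and put $t_1=N^{D_1+\delta}$.
Note that $\ell_s\ge s-D_2-U$ everywhere, and that $\ell_s\ge-U$ outside $O_2$.
After time $t_1$ we may replace the path by a stationary one, by \eqref{eq:mixing}.
Its expected time in $A$ is at most $t\mu(A)\le N^{b+o(1)}$.
Before time $t_1$, \eqref{eq:green} bounds the expected time in $A\setminus O_2$ by $N^{b+\delta+o(1)}$, and the expected time in $\{U>-\delta\}$ by $N^{2\delta+o(1)}$.

It remains to bound the time spent before $t_1$ in $A\cap\Gamma$, where $\Gamma\coloneqq O_2\cap\{U\le-\delta\}$.
Apply Lemma \ref{lem:climb} at the first visit to $\Gamma$.
During the next $N^{\delta/2}$ units of time, whp the path stays in $O_2$ and reaches a point where $U\le-D_2+\delta$.
From such a point, \eqref{eq:green} bounds the expected time in $A$ over a further period $t_1$ by
\[
1+N^{D_1+2\delta-D_2-\min_AU+o(1)}\le N^{b+o(1)}.
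\]
By Markov's inequality applied to each contribution, $T(A)\le N^{b+3\delta}$ whp.
Since $\delta$ may be arbitrarily small, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:well}]
We make two observations.
First, where $\ell_s$ is positive it is locally a constant minus $U$.
Thus $\alpha$ is a regular level unless $\alpha=\ell_s(x)$ for one of the finitely many critical points $x$ of $U$.
For each $x$, the map $s\mapsto\ell_s(x)$ has finitely many affine pieces, with slopes $0$ or $1$.
So $s/q$ is a regular level for all but finitely many $s$.

Second, suppose that $U$ is analytic and that $K\cap O_1=\varnothing$.
Then $V_K$ cannot equal $V_0$ on any nonempty open subset of $O_1$.
Otherwise, by \eqref{eq:spline}, the analytic function $(1+(-\Delta)^m)V_0$ would vanish on that subset, and hence on $\T^d$.
This would force $V_0=0$.
Convergence to $V_K$, even along a sequence, therefore rules out consistency near every point of $O_1$.

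(a) By \eqref{eq:bottom}, $\ell_s(x_1)>s/q$ if $s<\underline s$ or $s>\overline s$.
If $\underline s<s<\overline s$, then $\ell_s<s/q$ on $O_1$ and $(1-1/q)s-D_2<-D_1$, so $K(s/q)$ is the stated subset of $O_2$.
Apply Proposition \ref{prop:profile} and Theorem \ref{thm:general}(a).

(b) If $s<(q-1)D_1=D_1/\beta$, then $\ell_s(x_1)>\beta s$.
If $D_1/\beta<s\le D_2$, then $\ell_s(x_1)=D_1<\beta s$.
In the latter case, choose a regular level $\alpha$ strictly between $\max\{s/q,D_1\}$ and $\beta s$, so that $K(\alpha)\cap O_1=\varnothing$.
Both claims follow from Theorem \ref{thm:general}(b).

(c) Since $\ell_s(x_1)>0$, Theorem \ref{thm:general}(c) applies when $s\ne D_1$.
The case $s=D_1$ is covered by (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:optimal}]
Take an odd $d>1/\epsilon$ and $m=(d+1)/2$, so that $q-1=1+1/d$.
The potential
\begin{equation}
\label{eq:example}
U(x)=-\big(\cos2\pi x^1+\tfrac12\big)^2+\sum_{j=2}^d\big(1-\cos2\pi x^j\big)
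\end{equation}
satisfies Assumption \ref{ass:well} with $D_1=1/4$ and $D_2=9/4$.
Apply Theorem \ref{thm:well}(b) with $\nu=\nu_*$.
\end{proof}

\subsection{Learning a well and mistaking it for a barrier}
Let $d=m=1$, so that $F$ is a periodic Ornstein--Uhlenbeck process and $q=3$.
Give $\lambda$ any Gamma distribution, and let $U$ be as in \eqref{eq:example}.
The shallow well is $O_1=(1/3,2/3)$, with $x_1=1/2$, and the deep minimum is $x_2=0$.
Here $\underline s=3/4$ and $\overline s=3$.
Up to $o(1)$ in the exponents, the posterior is consistent near $x_1$ before time $\tau^3$ and after time $\tau^{12}$.

For every $s\in(3/4,3)$ the level $s/3$ is regular, and $K=(-y,y)$, where $y\in(0,1/4)$ solves
\[
\big(\cos2\pi y+\tfrac12\big)^2=\tfrac94-\tfrac23s .
\]
The true drift is $V_0(x)=-4\pi\sin(2\pi x)(\cos2\pi x+\frac12)$.
Outside $\overline K$, equation \eqref{eq:spline} reads $V_K''=V_K$, so that
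\[
V_K(x)=|V_0(y)|\,\frac{\sinh(x-1/2)}{\sinh(1/2-y)},\qquad y\le x\le1-y .
\]
At every point of $O_1\setminus\{x_1\}$, this drift has the opposite sign to $V_0$.
It is the drift of a potential with a single well, whose global \emph{maximum} is at $x_1$.
Between the times $\tau^3$ and $\tau^{12}$, the posterior thus places the top of a barrier at the point near which the observed path spent an exponentially long time.

\section{Discussion}
For the priors studied here, the duration of metaconsistency depends on the hyperprior.
In a sufficiently asymmetric analytic double well it is $\tau^{1+2m/d}$ for standard hyperpriors, it can be as short as $\tau^{2m/d}$ for others, and it is unlimited when the precision is fixed.
The last fact shows that the data always contain enough information about the first well.
The loss comes from sharing one hyperparameter between states that are observed for very different lengths of time.

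This gives a further reason to treat metastable states separately, as proposed in \cite[Section 5]{AM}.
On the scales where Theorem \ref{thm:well}(a) gives inconsistency, the same theorem shows that discarding all data after a time $N^{s'}$ with $0<s'<qD_1$ restores consistency near $x_1$.
In regression, Gaussian priors tuned separately on different regions are studied in \cite{SHV}.

Our results identify exponents only, and do not describe the transitions at the critical scales.
It would be interesting to find the prefactors of the forgetting and relearning times, and to treat priors in which the smoothness or the length scale is also learned.

\appendix
\section{Some notes on small noise diffusions}
\label{sec:app}
Let $\pr^y$ and $\Ex^y$ refer to the true diffusion started at $y$, and let $p_u(y,z)$ be its transition density.
The process is reversible with respect to the probability measure $\mu\propto N^{-U}dx$, so $p_u(y,z)=N^{U(y)-U(z)}p_u(z,y)$.
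By Gr\"onwall's inequality, on bounded time intervals it converges in probability to the gradient flow, uniformly in $y$.
Since $U$ is Morse, the basins of attraction of its local minima are open and have dense union.

\begin{lemma}
\label{lem:kernel}
There is a constant $C$, depending only on $U$, such that the following hold.
\begin{enumerate}[(i)]
\item If $0<r<1/4$, $u\in[r,2r]$, and $\operatorname{dist}(y,z)\le2\sqrt d\,r$, then $p_u(y,z)\ge N^{-Cr}$.
\item If $u\ge\sigma^2$, then $p_u(y,z)\le C\sigma^{-2d}N^{U(y)-U(z)}$.
Hence, for every Borel set $A$ and $R>0$,
\begin{equation}
\label{eq:green}
\Ex^y\int_0^R1_A(X_u)\,du\le1+C\sigma^{-2d}R\,N^{U(y)-\inf_AU}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Lift the process to $\R^d$.
By the formulas of Girsanov and It\^o, its law on $[0,u]$ has density
\[
\exp\Big(\frac{U(X_0)-U(X_u)}{\sigma^2}+\frac12\int_0^u\big(\Delta U-\sigma^{-2}|\nabla U|^2\big)(X_r)\,dr\Big)
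\]
with respect to the law of $y+\sigma W$.
Let $g_u$ be the density of $\mathcal N(0,\sigma^2uI)$.
The lifted transition density then lies between
\[
g_u(z-y)e^{-C(|z-y|+u)/\sigma^2}\qquad\text{and}\qquad g_u(z-y)e^{C|z-y|/\sigma^2+Cu}.
\]
The lower bound gives (i).
Summing the upper bound over lifts at $u=\sigma^2$ gives $p_u\le C\sigma^{-2d}$.
The Chapman--Kolmogorov equation extends this to all larger $u$, and reversibility gives (ii).
\end{proof}

\begin{lemma}
\label{lem:trials}
Fix $R,a,c_0>0$ and a closed set $B$ with nonempty interior, such that $T(B)\ge N^a$ whp.
Consider at most $N^C$ Borel sets $Q$, which may depend on $\sigma$.
Suppose that each satisfies
\[
\inf_{y\in B}\Ex^y\int_0^R1_Q(X_u)\,du\ge\kappa,\qquad\text{where }\kappa N^a\ge N^{c_0}.
\]
Then whp $T(Q)\ge\kappa N^a/(8R)$ for all of these sets.
\end{lemma}

\begin{proof}
Let $\zeta_1$ be the first visit to $B$, and let $\zeta_{j+1}$ be the first visit at or after $\zeta_j+R$.
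These times are finite by recurrence.
Since $T(B)\le R\,\#\{j:\zeta_j\le t\}$, whp $\zeta_J+R\le t$ for $J=\lfloor N^a/R\rfloor-1$.
The variable $\xi_j=R^{-1}\int_{\zeta_j}^{\zeta_j+R}1_Q(X_u)\,du$ lies in $[0,1]$, and has conditional mean at least $\kappa/R$ given the path up to $\zeta_j$.
As $e^{-\xi}\le1-\xi/2$ on $[0,1]$, we have $\Ex\exp(-\sum_{j\le J}\xi_j)\le e^{-J\kappa/(2R)}$.
Hence $R\sum_{j\le J}\xi_j\ge J\kappa/4$ outside an event of probability $e^{-J\kappa/(4R)}$.
A union bound completes the proof.
\end{proof}

\begin{lemma}
\label{lem:climb}
Fix $0<a<b$.
Uniformly in $y$, the following events have $\pr^y$-probability tending to one.
\begin{enumerate}[(i)]
\item $U(X_u)<U(y)+b$ for all $u\le N^a$.
\item Before time $N^a$, the path enters a given neighbourhood of the set of local minima of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $b'\in(a,b)$, and consider the times in $[0,N^a]$ that are multiples of $\sigma^2$.
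By Lemma \ref{lem:kernel}(ii), the probability that $U(X)\ge U(y)+b'$ at one of these times is at most $N^{a-b'+o(1)}$.
The probability that $U(X)$ varies by $b-b'$ during a given step is at most $Ce^{-c/\sigma^4}$, which is smaller than every power of $1/N$.

(ii) Fix a small $r$.
Choose finitely many closed balls contained in the basins, such that every $y$ is within distance $r$ of all points of one of them.
By Lemma \ref{lem:kernel}(i), at time $r$ the path is in one of these balls with probability at least $cN^{-Cr}$.
From there it reaches the given neighbourhood in bounded time with probability at least $1/2$.
If $Cr<a$, then among the order of $N^a$ successive attempts, one succeeds with probability tending to one.
\end{proof}

Let $\gamma$ be the spectral gap of $\frac{\sigma^2}2\Delta-\nabla U\cdot\nabla$ in $L^2(\mu)$.
Let $h(y,z)$ be the infimum, over paths from $y$ to $z$, of the maximum of $U$ along the path.

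\begin{thm}[Holley, Kusuoka, \& Stroock \cite{HKS}]
As $\sigma\to0$, we have $\gamma=N^{-D+o(1)}$, where
\[
D=\max_{y,z}\big(h(y,z)-U(y)-U(z)\big)+\min U .
\]
\end{thm}

Under Assumption \ref{ass:well}, every point is joined to $x_1$ or $x_2$ by a path along which $U$ does not increase, and so $D=D_1$.
By Lemma \ref{lem:kernel}(ii), the law of $X_1$ has density at most $N^C$ with respect to $\mu$.
Therefore, for fixed $\delta>0$ and $u\ge N^{D_1+\delta}$,
\begin{equation}
\label{eq:mixing}
\sup_y\big\|\pr^y[X_u\in\cdot\,]-\mu\big\|_{TV}\le N^Ce^{-\gamma(u-1)}\to0 .
\end{equation}
Since $\mu(O_1)\to0$, this and Lemma \ref{lem:climb}(i) show that $\log\tau/\log N\to D_1$ in probability.

\end{document}
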